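\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,bbm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\begin{document}

\title{\bf C-MinHash: Proving Uniform Superiority with One Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Circulant MinHash (C-MinHash) estimates the Jaccard similarity of binary vectors with two random permutations, where classical MinHash uses $K$. The main theorem of Li and Li (2021) says that its variance is nevertheless strictly smaller. Their argument, and the later one of Kang, Hood and Wong (2026), first compute a joint collision probability for each arrangement of the data and then average over the arrangements. In this paper, we prove the theorem without either step. \textbf{Swapping two entries} of the second permutation turns an outcome in which two hashes select the same item into one in which they select different items. The swap is reversible, and some outcomes of the second kind are left over. This surplus makes every pair of collisions negatively correlated. The proof is self-contained and covers all dimensions $D$ and all $2\le K\le D$. Counting the leftover outcomes also gives the exact variance and explicit bounds on the improvement.
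\end{abstract}

\section{Introduction}\label{sec:intro}

For binary vectors $\bm v,\bm w\in\{0,1\}^D$, let $U$ be the union of their supports and $A$ the intersection. We call the elements of $U$ \emph{items}. The Jaccard similarity of the two vectors is
\[
J=\frac af,\qquad a=|A|,\qquad f=|U|.
\]
Minwise hashing, or MinHash \citep{broder97,bcfm00}, estimates $J$ from short signatures that are computed separately for each vector.

\subsection{A Review of MinHash and C-MinHash}

MinHash draws independent uniform permutations $\pi_1,\dots,\pi_K$ of $[D]=\{1,\dots,D\}$ and stores the values $h_k(\bm v)=\min_{i:v_i=1}\pi_k(i)$. Its estimator $\hat J_{MH}$ is the fraction of hashes that \emph{collide}, meaning $h_k(\bm v)=h_k(\bm w)$. The collisions are independent events of probability $J$, so
\[
\mathbb E[\hat J_{MH}]=J,\qquad Var[\hat J_{MH}]=\frac{J(1-J)}K.
\]

C-MinHash \citep{li21,li22} draws just two independent uniform permutations. The first, $\sigma$, moves coordinate $i$ to position $\sigma(i)$. The second, $\pi$, is then read at $K$ cyclic offsets, as in Algorithm~\ref{alg:cmh}. Throughout, arguments of $\pi$ are taken modulo $D$, and its values are compared as integers in $[D]$.

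\begin{algorithm}[h]
\textbf{Input:} $\bm v\in\{0,1\}^D$, and permutations $\sigma,\pi$ of $[D]$ shared by all vectors

\smallskip
\textbf{Output:} $h_1(\bm v),\dots,h_K(\bm v)$

\smallskip
For $k=1,\dots,K$: \quad $h_k(\bm v)\leftarrow\min_{i:v_i=1}\pi(\sigma(i)-k)$
\smallskip
\caption{C-MinHash-$(\sigma,\pi)$ of \citet{li21}}\label{alg:cmh}
\end{algorithm}

With these hash values the estimator is
\[
\hat J_{\sigma,\pi}=\frac1K\sum_{k=1}^K\mathbbm 1_k,\qquad \mathbbm 1_k=\mathbbm 1\{h_k(\bm v)=h_k(\bm w)\}.
\]
The Uniform Superiority theorem \citep[Theorem 3.4]{li21} states that $Var[\hat J_{\sigma,\pi}]<Var[\hat J_{MH}]$ whenever $0<J<1$. Its range is $2\le K\le D$. The bound $K\le D$ is a standing assumption of that paper, and at $K=1$ the two estimators have the same distribution.

\subsection{From Nine Pair Counts to One Swap}

\citet{li21} fix $\sigma$ and sort the pairs of positions at lag $t-s$ into nine classes, according to whether each position holds a coordinate from $A$, from $U\setminus A$, or from outside $U$. A case analysis expresses $\mathbb E_\pi[\mathbbm 1_s\mathbbm 1_t]$ through the sizes of the classes. They then derive the joint distribution of these sizes under $\sigma$, show that the resulting average increases with $D$, and identify its limit as $J^2$.

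The closest work to ours, and the simplest earlier proof we know, is that of \citet{kang26}. They keep the nine classes and reprove the formula for fixed $\sigma$ by viewing $\pi$ as an order in which the pairs are drawn (their Lemma~1). They then average that formula over $\sigma$, conditioning on the set of occupied positions, and obtain an exact negative expression for every covariance (in the proof of their Lemma~2). They also point out that an equality in the original proof does not hold in general.\footnote{This account follows the outline in the main text of their paper. We have not consulted its appendices.}

Our proof needs no pair classes, no formula for fixed $\sigma$ and no conditional expectations. We ask only which item attains each minimum, and compare two probabilities by pairing off outcomes, without evaluating either one. The set $A$ plays no role in this comparison and enters only in the last lines.

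Some ingredients are inherited. Describing a collision by the minimizing item of the union goes back to \citet{broder97}, and \citet{ertl17} uses that item to compute the negative covariances of a different scheme, SuperMinHash. The swap works because the hash with the smaller minimum does not bias the other hash, a fact that is implicit in the formula of Li and Li and in the draw-order view of Kang et al. Pairing outcomes by an involution is a standard combinatorial device. Our contribution is the direct proof built from these ingredients.

\bigskip
\noindent\textbf{Roadmap:} Section~\ref{sec:main} states one lemma and the main theorem. Their complete proofs are in Appendices~\ref{app:lemma} and~\ref{app:main}, and depend on nothing in the later sections. Section~\ref{sec:exact} reads the exact variance off the same pairing. Section~\ref{sec:check} checks it on a small example.

\section{Uniform Superiority: Comparing the Winners of Two Hashes}\label{sec:main}

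From now on $0<a<f\le D$ and $2\le K\le D$. An \emph{outcome} is a pair $(\sigma,\pi)$, and all outcomes are equally likely.

\begin{definition}\label{def:winner}
The \textbf{score} of item $i\in U$ in hash $k$ is $\pi(\sigma(i)-k)$. The $f$ scores in one hash are distinct. The smallest is the \textbf{minimum} $m_k$, and the item that has it is the \textbf{winner} $W_k$.
\end{definition}

The smaller of $h_k(\bm v)$ and $h_k(\bm w)$ is $m_k$, and both equal $m_k$ exactly when the winner lies in both supports. Thus
\begin{equation}\label{eq:collision}
\mathbbm 1_k=\mathbbm 1\{W_k\in A\}.
\end{equation}
With independent permutations, all $f^2$ values of $(W_s,W_t)$ would be equally likely. With circulant shifts, the pairs of distinct items are favored.

\begin{lemma}[Repeats Are Rarer]\label{lem:swap}
For distinct $s,t\in[K]$ there are numbers $p<q$ such that, for all $i,j\in U$, the probability $P[W_s=i,W_t=j]$ equals $p$ if $i=j$ and $q$ if $i\ne j$.
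\end{lemma}

The idea is to exchange the scores of two items, one of them the winner, \emph{in the hash with the larger minimum}. The other hash may read the same two entries of $\pi$, but both exceed its minimum, so its winner stays the same. Table~\ref{tab:swap} shows an instance.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& $\pi$ & scores in hash 1 & scores in hash 2 & $(W_1,W_2)$\\
\midrule
before & $[2,1,3,4,5]$ & $(5,2,\mathbf 1)$ & $(4,5,\mathbf 2)$ & $(3,3)$\\
after & $[5,1,3,4,2]$ & $(2,5,\mathbf 1)$ & $(4,\mathbf 2,5)$ & $(3,2)$\\
\bottomrule
\end{tabular}
\caption{The swap for items $2$ and $3$, with $D=5$, $U=\{1,2,3\}$ and $\sigma$ the identity. Minima are in bold. Hash~2 has the larger minimum, and only its winner changes.}\label{tab:swap}
\end{table}

By the lemma, a collision in one hash and a non-collision in another occur together more often than under independence. This gives the main theorem.

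\begin{theorem}[Uniform Superiority]\label{thm:main}
Let $2\le K\le D$, and let $\bm v,\bm w\in\{0,1\}^D$ have $0<J<1$. Then $\mathbb E[\hat J_{\sigma,\pi}]=J$ and $Var[\hat J_{\sigma,\pi}]<Var[\hat J_{MH}]$.
\end{theorem}

\begin{remark}
The proof uses only one property of the shifts $x\mapsto x-k$: they are permutations of $[D]$, no two of which agree at any point. The theorem therefore holds for any $K$ fixed permutations with this property.
\end{remark}

\section{The Exact Variance: Counting the Unpaired Outcomes}\label{sec:exact}

The swap is unavailable only when the two minima are equal. The probability of such a tie therefore determines the size of the improvement. Let $S$ be a uniformly random $f$-subset of the integers modulo $D$, and for $1\le\triangle\le D-1$ put
\[
\rho_\triangle=\mathbb E\left[\frac{|S\cap(S+\triangle)|}{|S\cup(S+\triangle)|}\right].
\]
This is the mean Jaccard similarity between $S$ and its own shift.

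\begin{theorem}[Exact Variance]\label{thm:exact}
For $1\le s<t\le K$, we have $Cov[\mathbbm 1_s,\mathbbm 1_t]=-J(1-J)\rho_{t-s}/(f-1)$. Hence
\[
Var[\hat J_{\sigma,\pi}]=\frac{J(1-J)}K\left(1-\frac{2}{K(f-1)}\sum_{\triangle=1}^{K-1}(K-\triangle)\rho_\triangle\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Since \citet{kang26} already have an exact covariance, we claim only the derivation. The factor in parentheses does not involve $a$. So the variance is unchanged when $a$ is replaced by $f-a$, and its ratio to $Var[\hat J_{MH}]$ is constant in $a$. These are the Symmetry and Consistent Improvement properties of \citet[Propositions 3.2 and 3.5]{li21}. The ratio also has explicit bounds, proved in Appendix~\ref{app:bounds}.

\begin{proposition}[Size of the Improvement]\label{prop:bounds}
For all $0<a<f\le D$ and $2\le K\le D$,
\[
1-\frac{K-1}{D-1}\le\frac{Var[\hat J_{\sigma,\pi}]}{Var[\hat J_{MH}]}\le1-\frac{K-1}{2D-f-1}.
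\]
\end{proposition}

The two bounds meet at $f=D$. The right side appears in \citet[Theorem 2]{kang26} as the leading term when $f/D$ is bounded away from zero. The proposition shows that it is an upper bound at every sparsity.

\section{Sanity Check: a Small Example}\label{sec:check}

Take $D=4$, $f=2$ and $a=1$, with $A=\{i\}$ and $U=\{i,j\}$. The gap $d=\sigma(j)-\sigma(i)$ is uniform on $\{1,2,3\}$ modulo $4$. With $x=\sigma(i)-s$, hashes $s$ and $s+\triangle$ both collide exactly when
\[
\pi(x)<\pi(x+d)\quad\text{and}\quad\pi(x-\triangle)<\pi(x-\triangle+d).
\]
This has probability $1/4$ if the two comparisons involve disjoint positions, $1/6$ if they form a chain on three positions, and $0$ if they contradict each other. Averaging over $d$ gives the values predicted by Theorem~\ref{thm:exact}:

\begin{center}
\begin{tabular}{ccccccc}
\toprule
$\triangle$ & $d=1$ & $d=2$ & $d=3$ & average & $\rho_\triangle$ & predicted $(1-\rho_\triangle)/4$\\
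\midrule
$1$ & $1/6$ & $1/4$ & $1/6$ & $7/36$ & $2/9$ & $7/36$\\
$2$ & $1/4$ & $0$ & $1/4$ & $1/6$ & $1/3$ & $1/6$\\
\bottomrule
\end{tabular}
\end{center}

The two rows differ, in line with the dependence on the lag found by \citet{kang26}. The proof of Theorem~3.1 in \citet{li21} takes $\mathbb E[\mathbbm 1_s\mathbbm 1_t]$ to be the same at all lags, so its variance formula is not exact in general. Our proof treats each pair $s\ne t$ directly and needs no such equality.

\section{Conclusion}

C-MinHash improves on MinHash because two of its hashes select the same item less often than independent hashes do. When their minima differ, one swap balances equal winners against unequal winners. When their minima coincide, the winners must be different. The permutation $\sigma$ serves only to make the items interchangeable, and $\pi$ supplies the swap.

\appendix
\bigskip
\noindent\textbf{\LARGE Appendix}

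\section{Proofs of Technical Results}

\paragraph{Notations.} As in Definition~\ref{def:winner}, $m_k=\min_{i\in U}\pi(\sigma(i)-k)$, and $W_k$ is the item attaining this minimum. Since $0<a<f$, there are at least two items. Since $K\le D$, distinct $s,t\in[K]$ are distinct modulo $D$.

\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:lemma}

\begin{restated}{Lemma~\ref{lem:swap} (Repeats Are Rarer)}
For distinct $s,t\in[K]$ there are numbers $p<q$ such that, for all $i,j\in U$, the probability $P[W_s=i,W_t=j]$ equals $p$ if $i=j$ and $q$ if $i\ne j$.
\end{restated}

\begin{proof}
Let $\tau$ permute $U$ and fix the other coordinates. Replacing $\sigma$ by $\sigma\circ\tau$ is a bijection on outcomes that keeps each $m_k$ and relabels each winner as $\tau^{-1}(W_k)$. So $P[W_s=i,W_t=j]$ takes one value $p$ for $i=j$ and one value $q$ for $i\neq j$.

Fix two items $i\ne j$, and consider only the outcomes with $W_s,W_t\in\{i,j\}$. Those with equal winners have total probability $2p$, and those with unequal winners have total probability $2q$.

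\smallskip
\textbf{1) When $m_s\ne m_t$.} Let $k\in\{s,t\}$ be the hash with the larger minimum, and swap the entries of $\pi$ at positions $\sigma(i)-k$ and $\sigma(j)-k$. Hash $k$ keeps its minimum, and its winner becomes the other item of $\{i,j\}$. Both swapped entries are at least $m_k$, so both exceed the minimum of the other hash, which therefore keeps its minimum and its winner. As $\sigma$ and both minima are unchanged, applying the rule again undoes the swap. These outcomes thus fall into pairs, one with equal winners and one with unequal winners.

\smallskip
\textbf{2) When $m_s=m_t$.} Since $\pi$ is injective, $\sigma(W_s)-s\equiv\sigma(W_t)-t\pmod D$, so the winners are unequal. Such an outcome exists: take any $\sigma$ with $\sigma(i)=s$ and $\sigma(j)=t$, and any $\pi$ with $\pi(D)=1$. Then $W_s=i$, $W_t=j$ and $m_s=m_t=1$.

\smallskip
Hence strictly more of the outcomes have unequal winners, that is, $2p<2q$.
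\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{restated}{Theorem~\ref{thm:main} (Uniform Superiority)}
Let $2\le K\le D$, and let $\bm v,\bm w\in\{0,1\}^D$ have $0<J<1$. Then $\mathbb E[\hat J_{\sigma,\pi}]=J$ and $Var[\hat J_{\sigma,\pi}]<Var[\hat J_{MH}]$.
\end{restated}

\begin{proof}
By the symmetry in Lemma~\ref{lem:swap}, each winner is uniform on $U$, so \eqref{eq:collision} gives $\mathbb E[\mathbbm 1_k]=J$ and hence $\mathbb E[\hat J_{\sigma,\pi}]=J$. For $s\ne t$, the $f^2$ probabilities in the lemma sum to $1$, so the larger value satisfies $q>1/f^2$. Therefore
\begin{equation}\label{eq:joint}
\mathbb E[\mathbbm 1_s\mathbbm 1_t]=J-P[W_s\in A,\,W_t\notin A]=J-a(f-a)q<J-J(1-J)=J^2.
\end{equation}
All covariances between distinct hashes are thus negative. As $K\ge2$,
\[
Var[\hat J_{\sigma,\pi}]<\frac1{K^2}\sum_{k=1}^KVar[\mathbbm 1_k]=\frac{J(1-J)}K=Var[\hat J_{MH}].\qedhere
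\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{restated}{Theorem~\ref{thm:exact} (Exact Variance)}
For $1\le s<t\le K$, we have $Cov[\mathbbm 1_s,\mathbbm 1_t]=-J(1-J)\rho_{t-s}/(f-1)$. Hence
\[
Var[\hat J_{\sigma,\pi}]=\frac{J(1-J)}K\left(1-\frac{2}{K(f-1)}\sum_{\triangle=1}^{K-1}(K-\triangle)\rho_\triangle\right).
\]
\end{restated}

\begin{proof}
The set $S=\sigma(U)$ is a uniform $f$-subset, independent of $\pi$. We have $m_s=m_t$ exactly when the smallest value of $\pi$ on $(S-s)\cup(S-t)$ is attained in $(S-s)\cap(S-t)$. Given $S$, the position of that value is uniform on the union. Shifting both sets by $t$ shows that $P[m_s=m_t]=\rho_{t-s}$.

By the pairing in Appendix~\ref{app:lemma}, $2q-2p$ is the probability that $m_s=m_t$ and $\{W_s,W_t\}=\{i,j\}$. Every tie has unequal winners, so summing over the $\binom f2$ pairs of items gives $f(f-1)(q-p)=\rho_{t-s}$. Together with $fp+f(f-1)q=1$, this yields
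\[
f^2q=1+f(q-p)=1+\frac{\rho_{t-s}}{f-1}.
\]
The equalities in \eqref{eq:joint} give $Cov[\mathbbm 1_s,\mathbbm 1_t]=J(1-J)(1-f^2q)$, which is the stated covariance. The variance follows because $2(K-\triangle)$ ordered pairs of hashes have lag $\triangle$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounds}}\label{app:bounds}

\begin{restated}{Proposition~\ref{prop:bounds} (Size of the Improvement)}
For all $0<a<f\le D$ and $2\le K\le D$,
\[
1-\frac{K-1}{D-1}\le\frac{Var[\hat J_{\sigma,\pi}]}{Var[\hat J_{MH}]}\le1-\frac{K-1}{2D-f-1}.
\]
\end{restated}

\begin{proof}
Let $N=|S\cap(S+\triangle)|$, so that $\rho_\triangle=\mathbb E[N/(2f-N)]$. Each of the $D$ positions lies in the intersection with probability $\frac{f(f-1)}{D(D-1)}$, so $\mathbb E[N]=\frac{f(f-1)}{D-1}$. On $[0,f]$, the function $x/(2f-x)$ is convex and at most $x/f$. Using Jensen's inequality for the lower bound, we get
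\[
\frac{f-1}{2D-f-1}=\frac{\mathbb E[N]}{2f-\mathbb E[N]}\le\rho_\triangle\le\frac{\mathbb E[N]}f=\frac{f-1}{D-1}.
\]
Substitute these bounds into Theorem~\ref{thm:exact} and use $\sum_{\triangle=1}^{K-1}(K-\triangle)=K(K-1)/2$.
\end{proof}

\end{document}
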